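\documentclass[10pt,oneside,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title[Truncated Gaussian rules]{Truncated Gaussian rules: a general error bound and near-optimality for log-concave weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Gaussian quadrature, Truncation, Optimal quadrature, Log-concave weights, Fractional powers of operators}

\begin{abstract}
We study Gaussian rules that are truncated to a window. For every probability measure with finite moments we bound the error using only the length of the window, the mass outside it and the number of nodes inside it. Up to the outside mass, two nodes per wavelength asymptotically suffice to integrate a band-limited function. We deduce that, for every log-concave weight and every tolerance $\eps\le 1/100$, a truncated Gaussian rule integrates the functions analytic and bounded by one in a strip with at most an absolute constant times the optimal number of nodes. When $\eps$ and the ratio between the width of the strip and the length of the window tend to zero, the factor is at most $4+o(1)$, and at most $\pi+o(1)$ for symmetric weights. Both constants are best possible over these classes. For a class of Stieltjes functions that includes inverse fractional powers and resolvents of fractional powers, the resulting operator approximations need asymptotically at most four times as many inversions as the best uniform rational approximation on the half-line.
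\end{abstract}

\maketitle

\section{Introduction}

Fractional diffusion models require the action of operators such as $\mathcal L^{-\alpha}$ or $(\mathcal I+c\mathcal L^{\alpha})^{-1}$, where $0<\alpha<1$, $c>0$, and $\mathcal L$ is self-adjoint, positive and possibly unbounded. Up to a shift and a scaling, these operators have the form
\begin{equation}\label{stieltjes}
F(\mathcal L)=\int_{\R}(\mathcal I+e^{-x}\mathcal L)^{-1}\,d\mu(x),
\end{equation}
with a probability measure $\mu$. A quadrature rule for $\mu$ turns (\ref{stieltjes}) into a rational approximation that costs one inversion per node. As $\lambda$ runs through the spectrum, the poles of $(1+e^{-x}\lambda)^{-1}$ nearest to the real axis move along the lines $\im x=\pm\pi$. The rule must therefore be accurate for functions analytic in a strip.

For $\mathcal L^{-\alpha}$, Aceto and Novati \cite{AN} used the Gauss-Laguerre rule. Relying on Barrett's analysis \cite{Ba} (see \cite{CH} for recent uniform bounds), they found an error of type $\exp(-cn^{1/3})$ with $n$ nodes. After discarding the nodes with negligible weights they obtained $\exp(-3.6\sqrt{\alpha m})$ with $m$ inversions. By Stahl's theorem \cite{St}, the best uniform rational approximation (BURA) has an error of order $\exp(-2\pi\sqrt{\alpha m})$. In this example, then, deleting nodes brings a very inefficient rule within a constant factor of the optimal cost.

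It is natural to ask whether this is a general property of Gaussian quadrature. On a bounded interval, Gaussian and optimal rules for analytic functions were compared in \cite{Bak,Pe}, and the loss of a factor $\pi/2$ by the Gauss-Legendre rule in thin domains is the subject of \cite{HT}. On unbounded intervals the full rule can have the wrong order of convergence \cite{Tr,GKT}, and trapezoidal rules, which are nearly optimal for suitable analytic weights \cite{Su}, are often preferred. Truncated Gaussian rules have been analyzed for integrands of finite smoothness and weights of Laguerre or Freud type \cite{MM,DM,Du}. Those analyses depend on detailed estimates for the orthogonal polynomials of the weight at hand.

In this paper we give an analysis that needs no such estimates. Let $\mu$ be any probability measure with finite moments, and suppose that one of its Gaussian rules, of any order, has $m+1$ nodes in an interval $W$ of length $\ell$. We prove (Theorem \ref{main}) that the rule truncated to $W$ integrates every function bounded by one and of exponential type
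\[
\sigma\le(1-\eta)\,\frac{\pi m}{\ell},\qquad 0<\eta<1,
\]
with an error of at most $5\mu(\R\setminus W)$ plus a term that, for fixed $\eta$, is exponentially small in $m$. The constants do not depend on $\mu$. If $\mu$ and $W$ are symmetric, $\pi m/\ell$ can be replaced by $4m/\ell$.

We then consider the functions analytic and bounded by one in $|\im z|<d$. Let $K$ and $N$ be the numbers of nodes needed for accuracy $\eps$ by a truncated Gaussian rule and by the best of all rules. For every log-concave weight, every $d>0$ and every $\eps\le1/100$ we show that $K\le CN$ with an absolute constant $C$. Moreover,
\[
K\le(4+o(1))\,N\qquad\text{as }\eps\to0\text{ and }d/\ell\to0,
\]
uniformly over log-concave weights, where $\ell$ is the length of the interval on which the weight is at least $\eps/10$ times its maximum (Theorem \ref{logconcave}). For symmetric log-concave weights the factor is $\pi$. Families of weights depending on $\eps$ show that neither $4$ nor $\pi$ can be lowered, and that log-concavity cannot be weakened to unimodality (Theorem \ref{sharp}). The same two factors bound the asymptotic cost of (\ref{stieltjes}) relative to BURA whenever $\mu$ is comparable to a log-concave weight with unbounded support (Theorem \ref{operators}).

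Section \ref{s2} defines the truncated rules and Section \ref{s3} contains the general error bound. The comparison with optimal rules is carried out in Section \ref{s4} and its sharpness is proved in Section \ref{s5}. In Section \ref{s6} we return to operators.

\section{The truncated Gaussian approach}\label{s2}

Let $\mu$ be a probability measure on $\R$ with finite moments and with at least $n$ points in its support. Its $n$-point Gaussian rule has nodes $x_1<\dots<x_n$ and positive weights $w_1,\dots,w_n$. We write
\[
I(f)=\int f\,d\mu,\qquad I_n(f)=\sum_{j=1}^n w_jf(x_j),\qquad E_n(f)=I(f)-I_n(f),
\]
so that $E_n$ vanishes on the polynomials of degree at most $2n-1$.

A \emph{window} is a compact interval $W$ of length $\ell>0$. We set $\tau=\mu(\R\setminus W)$. The \emph{truncated rule} $I_{n,W}$ retains the nodes that lie in $W$ and, on each side of $W$, the nearest outside node if there is one. The weights are left unchanged. The Chebyshev-Markov-Stieltjes inequalities \cite[\S3.41]{Sz} state that
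\[
\sum_{j<i}w_j\le\mu((-\infty,x_i)),\qquad \sum_{j>i}w_j\le\mu((x_i,+\infty)).
\]
Hence the discarded weights add up to at most $\tau$, and
\begin{equation}\label{cms}
|I_n(f)-I_{n,W}(f)|\le\tau\|f\|_\infty ,
\end{equation}
where $\|\cdot\|_\infty$ is the supremum norm on $\R$.

We denote by $m+1$ the number of nodes in $W$ and assume $m\ge1$. The truncated rule then has at most $m+3$ nodes. By the \emph{symmetric case} we mean that $\mu$ and $W$ are symmetric about the same point. Throughout the paper
\[
\gamma=2\ \text{ in general},\qquad \gamma=\pi/2\ \text{ in the symmetric case}.
\]

\begin{remark}\label{reach}
Suppose that $\mu$ is determined by its moments, as happens when its tails decay exponentially, and that the interior of $W$ contains infinitely many points of the support. Then every value $m\ge1$ occurs for some $n$. Indeed, the Gaussian rules converge weakly to $\mu$, so the number of nodes in $W$ tends to infinity. By interlacing, this number grows by at most one when $n$ grows by one.
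\end{remark}

\section{Error analysis for a general measure}\label{s3}

As in \cite{Ba,AN}, we express the error as a contour integral whose kernel is $E_n((z-\cdot)^{-1})$. We first bound this kernel by means of a nonnegative logarithmic potential. We then show that nonnegativity alone forces the potential to grow above every point of $W$, however the nodes are distributed in $W$.

\subsection{An alternating polynomial}

Let $T$ be the polynomial of degree at most $n-1$ such that
\[
T(x_j)=(-1)^j,\qquad j=1,\dots,n.
\]
Exactness of the rule gives
\begin{equation}\label{normT}
I(T^2)=I_n(T^2)=1 .
\end{equation}
Define
\begin{equation}\label{defU}
U(z)=\frac1\pi\int_0^\pi\ln|2T(z)-2\cos\varphi|\,d\varphi=\ln\Big|T(z)+\sqrt{T(z)^2-1}\Big| .
\end{equation}
The second equality is Jensen's formula, and the root is chosen so that the modulus is at least one. Thus $U$ is continuous and nonnegative in the plane. Functions of this kind are familiar from the theory of comb mappings \cite{EY}.

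For $0<\varphi<\pi$ the polynomial $T-\cos\varphi$ changes sign in each of the $n-1$ intervals $(x_j,x_{j+1})$. It therefore has one zero in each of them and no other zeros. Factoring it in (\ref{defU}) we obtain
\begin{equation}\label{pot}
U(z)=\mathrm{const}+\int\ln|z-u|\,d\nu(u),
\end{equation}
where $\nu$ is a positive measure on $[x_1,x_n]$ that gives mass one to each $(x_j,x_{j+1})$. In particular, $U$ is harmonic off the real axis and
\begin{equation}\label{mass}
\nu(W)\ge m .
\end{equation}

\begin{proposition}\label{kernel}
For $z\notin\R$,
\[
\big|E_n\big((z-\cdot)^{-1}\big)\big|\le\frac{12}{|\im z|}\,e^{-2U(z)} .
\]
\end{proposition}

\begin{proof}
The left-hand side is at most $2/|\im z|$. Since $(T(z)^2-T(x)^2)/(z-x)$ is a polynomial in $x$ of degree $2n-3$, we also have
\[
E_n\big((z-\cdot)^{-1}\big)=T(z)^{-2}E_n\big(T^2\,(z-\cdot)^{-1}\big).
\]
By (\ref{normT}) this has modulus at most $2|T(z)|^{-2}/|\im z|$. It remains to note that
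\begin{equation}\label{UT}
e^{U(z)}\le(1+\sqrt2)\max(1,|T(z)|)
\end{equation}
and that $2(1+\sqrt2)^2<12$.
\end{proof}

\subsection{Growth of a nonnegative potential}

The next inequality is the source of the constants $2$ and $\pi/2$.

\begin{proposition}\label{count}
Let $U$ be given by (\ref{pot}), where $\nu$ is any finite positive measure with compact support in $\R$, and assume $U\ge0$ on $\R$. Then, for $a<0<b$,
\begin{equation}\label{countineq}
\nu([a,b])\le\frac{2(b-a)}{\pi^2}\int_{\R\setminus[a,b]}\frac{U(t)}{t^2}\,dt .
\end{equation}
If $a=-b$, the factor $2$ can be replaced by $\pi/2$.
\end{proposition}

\begin{proof}
For $\im z>0$ define, with principal branches,
\[
H(z)=\frac1{z^2}\Big[\,b\big(1-(1-z/b)^{-1/2}\big)+|a|\big(1-(1-z/a)^{-1/2}\big)\Big].
\]
The bracket has a double zero at the origin. Hence $H$ extends continuously to the real axis, except for inverse square root singularities at $a$ and $b$, and $H(z)=O(|z|^{-2})$ at infinity. Its boundary values satisfy
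\begin{equation}\label{reH}
\re H(t)\le0\quad(a<t<b),\qquad \re H(t)\le\frac{b-a}{t^2}\quad(t\notin[a,b]).
\end{equation}
The first inequality follows from $(1-v)^{-1/2}\ge1+v/2$ for $v<1$. The second holds because the inverse square roots have nonnegative real part. Furthermore, $\im H=0$ on $(a,b)$, while
\[
\im H(t)=\frac{|a|}{t^2\sqrt{t/a-1}}\quad(t<a),\qquad \im H(t)=-\frac{b}{t^2\sqrt{t/b-1}}\quad(t>b).
\]
The integrals of $\im H$ over these two half-lines are $\pm\int_1^\infty v^{-2}(v-1)^{-1/2}dv=\pm\pi/2$.

Let $u\in\R$. Cauchy's theorem in the upper half-plane gives $\int_\R H(t)\,dt=0$ and $\int_\R H(t)\ln(t-u)\,dt=0$, where $\ln(t-u)=\ln|t-u|+i\pi$ for $t<u$. Taking real parts,
\[
\psi(u):=\int_\R\re H(t)\,\ln|t-u|\,dt=\pi\int_{-\infty}^u\im H(t)\,dt .
\]
Thus $\psi\ge0$ on $\R$ and $\psi=\pi^2/2$ on $[a,b]$. The integral of $|H(t)\ln|t-u||$ in $t$ is bounded for $u$ in compact sets, so Fubini's theorem yields
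\[
\frac{\pi^2}2\,\nu([a,b])\le\int\psi\,d\nu=\int_\R U(t)\,\re H(t)\,dt .
\]
Now (\ref{countineq}) follows from (\ref{reH}) and $U\ge0$.

If $a=-b$ we use $H(z)=bz^{-2}\big(1-(1-z^2/b^2)^{-1/2}\big)$ instead. Then $H$ is real and nonpositive on $(-b,b)$, and $\re H(t)=b/t^2$ for $|t|>b$. The imaginary part is odd and positive on $(-\infty,-b)$, where its integral is $\int_1^\infty v^{-2}(v^2-1)^{-1/2}dv=1$. The same argument gives $\pi\nu([-b,b])\le b\int_{|t|>b}U(t)t^{-2}dt$, as claimed.
\end{proof}

We return to the function $U$ in (\ref{defU}).

\begin{proposition}\label{growth}
Let $J\supseteq W$ be a compact interval with the same center as $W$. If $x\in J$ has distance at least $s$ from both ends of $J$ and $0<y\le s$, then
\[
2U(x\pm iy)\ge\frac{2\pi m}{\gamma|J|}\cdot\frac{y}{1+y^2/s^2}.
\]
\end{proposition}

\begin{proof}
A nonnegative harmonic function in a half-plane that is continuous up to the boundary dominates the Poisson integral of its boundary values. Therefore
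\begin{equation}\label{poisson}
U(x\pm iy)\ge\frac y\pi\int_{\R\setminus J}\frac{U(t)\,dt}{(t-x)^2+y^2}.
\end{equation}
For $t\notin J$ the denominator is at most $(1+y^2/s^2)(t-x)^2$. The claim with $\gamma=2$ follows from (\ref{mass}) and from (\ref{countineq}) with the origin moved to $x$.

In the symmetric case we may assume $J=[-b,b]$. The nodes are symmetric, so $T$ is even or odd and $U$ is even. We can thus replace the kernel in (\ref{poisson}) by its even part. For $|t|>b$ we have $S:=t^2+x^2+y^2\le4t^2$, and this even part equals
\[
\frac{S}{S^2-4t^2x^2}\ge\frac1{S-x^2}=\frac1{t^2+y^2}\ge\frac1{(1+y^2/s^2)\,t^2}.
\]
The last assertion of Proposition \ref{count} completes the proof.
\end{proof}

\subsection{The error bound}

For a bounded continuous function $f$ on $\R$, let $A_\sigma(f)$ be the infimum of $\|f-g\|_\infty$ over the entire functions $g$ of exponential type at most $\sigma$ that are bounded on $\R$. Such functions satisfy $|g(x+iy)|\le e^{\sigma|y|}\|g\|_\infty$.

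\begin{theorem}\label{main}
Let $\mu$ be a probability measure with finite moments. Suppose that its $n$-point Gaussian rule has $m+1\ge2$ nodes in a window $W$ of length $\ell$, and let $\tau=\mu(\R\setminus W)$. For $0<\eta<1$ set
\begin{equation}\label{sigma}
\sigma=(1-\eta)\frac{2\pi m}{\gamma\ell},\qquad \delta=1300\,\eta^{-3/2}\exp\Big(-\frac{\eta^{5/2}m}{42}\Big).
\end{equation}
Then every bounded continuous $f$ satisfies
\begin{equation}\label{mainineq}
|I(f)-I_{n,W}(f)|\le2A_\sigma(f)+(5\tau+\delta)\|f\|_\infty .
\end{equation}
\end{theorem}

\begin{proof}
Put
\[
s=\frac{\eta\ell}{12},\qquad y=\frac{s\sqrt\eta}{3}=\frac{\eta^{3/2}\ell}{36},\qquad q=\frac{2\pi m}{\gamma\ell}\,y\ge\frac{\pi\eta^{3/2}m}{36}.
\]
Let $W_j$ be the window enlarged by $js$ on each side, and define the entire function
\[
\chi(z)=\frac1s\sqrt{\frac q\pi}\int_{W_1}e^{-q(z-u)^2/s^2}\,du .
\]
On the real axis $0\le\chi\le1$ and $\int_\R\chi=|W_1|\le7\ell/6$. The Gaussian kernel has mass at most $e^{-q}$ outside $[-s,s]$, and $y^2/s^2=\eta/9$. Hence
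\begin{equation}\label{chi}
1-\chi\le e^{-q}\ \text{ on }W,\qquad \int_{\R\setminus W_2}\chi\le\frac{7\ell}6e^{-q},\qquad |\chi(x\pm iy)|\le e^{\eta q/9}\chi(x).
\end{equation}
Proposition \ref{growth} with $J=W_3$ gives
\begin{equation}\label{Ulow}
2U(x\pm iy)\ge\frac{q}{(1+\eta/2)(1+\eta/9)}\ge\Big(1-\frac{11\eta}{18}\Big)q,\qquad x\in W_2 .
\end{equation}

Let $g$ have exponential type at most $\sigma$ and $\|g\|_\infty\le1$, so that $|g(x\pm iy)|\le e^{(1-\eta)q}$. If $\Gamma$ is the positively oriented boundary of the strip $|\im z|<y$, Cauchy's formula gives
\begin{equation}\label{contour}
E_n(g\chi)=\frac1{2\pi i}\int_\Gamma g(z)\chi(z)\,E_n\big((z-\cdot)^{-1}\big)\,dz .
\end{equation}
We apply Proposition \ref{kernel} and (\ref{chi}), using (\ref{Ulow}) when $\re z\in W_2$ and $U\ge0$ otherwise. This yields
\begin{align*}
|E_n(g\chi)|&\le\frac{12}{\pi y}\cdot\frac{7\ell}6\,e^{(1-\eta)q+\eta q/9}\Big(e^{-(1-11\eta/18)q}+e^{-q}\Big)\\
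&\le\frac{28\ell}{\pi y}\,e^{-5\eta q/18}\le321\,\delta_0,
\end{align*}
where $\delta_0=\eta^{-3/2}\exp(-\eta^{5/2}m/42)$.

This estimate applies in particular to $g=1$. Since $e^{-q}\le\delta_0$, we get
\begin{equation}\label{outside}
I(1-\chi)\le\tau+\delta_0,\qquad I_n(1-\chi)=I(1-\chi)+E_n(\chi)\le\tau+322\,\delta_0 .
\end{equation}
Consequently
\[
|E_n(g)|\le|E_n(g\chi)|+I(1-\chi)+I_n(1-\chi)\le2\tau+644\,\delta_0 .
\]

Finally, in the definition of $A_\sigma(f)$ it is enough to consider functions $g$ with $\|f-g\|_\infty\le\|f\|_\infty$. For these $\|g\|_\infty\le2\|f\|_\infty$, and so
\[
|E_n(f)|\le2\|f-g\|_\infty+(4\tau+1288\,\delta_0)\|f\|_\infty .
\]
Taking the infimum and adding (\ref{cms}) we obtain (\ref{mainineq}).
\end{proof}

The mean spacing of the nodes in $W$ is about $\ell/m$, and the wavelength of $e^{i\sigma x}$ is $2\pi/\sigma$. Thus $\gamma$ is the number of nodes per wavelength required by Theorem \ref{main}. We show in Section \ref{s5} that it cannot be lowered. The other numerical constants have not been optimized.

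The same argument applies to the polynomial $P_ng$ of degree less than $n$ that interpolates $g$ at the Gaussian nodes.

\begin{proposition}\label{interp}
Under the assumptions of Theorem \ref{main}, let $g$ be entire of exponential type at most $\sigma/2$, with $\|g\|_\infty\le1$. Then
\[
\|g-P_ng\|_{L^2(\mu)}\le2\sqrt\tau+160\,\eta^{-3/2}\exp\Big(-\frac{\eta^{5/2}m}{140}\Big).
\]
\end{proposition}

\begin{proof}
By exactness, $\|P_nf\|^2_{L^2(\mu)}=I_n(|f|^2)$ for every $f$. The functions $(z-x)^{-1}$ and $T(x)T(z)^{-1}(z-x)^{-1}$ differ by a polynomial in $x$ of degree $n-2$. As in Proposition \ref{kernel}, it follows from (\ref{normT}) and (\ref{UT}) that the interpolation error of $(z-\cdot)^{-1}$ has norm at most $5e^{-U(z)}/|\im z|$. The analogue of (\ref{contour}) then gives
\[
\|g\chi-P_n(g\chi)\|_{L^2(\mu)}\le\frac5{\pi y}\cdot\frac{7\ell}6\,e^{(1-\eta)q/2+\eta q/9}\cdot2e^{-(1-11\eta/18)q/2}\le134\,\eta^{-3/2}e^{-\eta q/12}.
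\]
Since $(1-\chi)^2\le1-\chi$, by (\ref{outside}) the interpolation error of $g(1-\chi)$ has norm at most $2\sqrt\tau+19\sqrt{\delta_0}$. We add the two bounds and use $\eta q/12\ge\eta^{5/2}m/140$.
\end{proof}

\begin{remark}
Let $\mathcal A$ be self-adjoint, let $v$ be a unit vector in the domain of all its powers, and let $\mu$ be the spectral measure of $v$. In exact arithmetic the nodes $x_j$ are the Ritz values after $n$ Lanczos steps, and the Lanczos approximation of $g(\mathcal A)v$ is $(P_ng)(\mathcal A)v$. Proposition \ref{interp} therefore bounds the error for $e^{it\mathcal A}v$ when $|t|\le(1-\eta)\pi m/(2\ell)$, in terms of the number of Ritz values in $W$ and the spectral mass outside $W$. Unlike the a priori bounds in \cite{HL}, it does not involve the width of the spectrum.
\end{remark}

\section{Error analysis for analytic functions}\label{s4}

For $d>0$, let $\mathcal B_d$ be the set of functions that are analytic and bounded by one in $S_d=\{|\im z|<d\}$ and real on $\R$. By the \emph{error of a rule} we mean its worst-case error on $\mathcal B_d$. Given $0<\eps\le1/100$, we set
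\[
\Lambda=\ln(1/\eps)
\]
and compare two numbers.
\begin{itemize}
\item $N$ is the least number of nodes of a rule $\sum_jc_jf(\zeta_j)$ with error at most $\eps$. The nodes $\zeta_j\in S_d$ and the complex weights $c_j$ are arbitrary.
\item $K$ is the least number of nodes of a rule with error at most $\eps$ that is obtained from a Gaussian rule for $\mu$ by deleting a (possibly empty) set of nodes.
\end{itemize}
Clearly $N\le K$. All our upper bounds for $K$ are achieved by rules of the form $I_{n,W}$.

\subsection{The truncated rule}

Akhiezer's theorem \cite[Ch.~V]{Ak} on approximation in a strip gives
\begin{equation}\label{akh}
A_\sigma(f)\le\frac8\pi e^{-\sigma d},\qquad f\in\mathcal B_d,\quad\sigma>0 .
\end{equation}

\begin{proposition}\label{upper}
Let $\mu$ and $W$ be as in Remark \ref{reach}, with $\tau\le\eps/10$. For every $0<\eta<1$,
\begin{equation}\label{Kup}
K\le\frac{\gamma\,\ell\,(\Lambda+4)}{2\pi d\,(1-\eta)}+C_\eta\Lambda ,
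\end{equation}
where $C_\eta$ depends only on $\eta$.
\end{proposition}

\begin{proof}
Let $m$ be the least positive integer for which the quantities in (\ref{sigma}) satisfy $\sigma d\ge\Lambda+4$ and $\delta\le\eps/4$. Then $m+3$ is bounded by the right-hand side of (\ref{Kup}). Choose $n$ according to Remark \ref{reach}. By (\ref{mainineq}) and (\ref{akh}), the error of $I_{n,W}$ is at most $\eps/4+\eps/2+\eps/4$.
\end{proof}

\subsection{The optimal rule}

Let $\kappa=\pi/(4d)$. For $t=(t_1,\dots,t_k)\in\R^k$ put
\[
B_t(z)=\prod_{j=1}^k\tanh^2\kappa(z-t_j).
\]
The following description of optimal rules is classical; see Bojanov \cite{Bo}. We include a proof in the form that we need.

\begin{proposition}\label{optimal}
A rule with nodes $\zeta_1,\dots,\zeta_k\in S_d$ has error at least $I(B_t)$, where $t_j=\re\zeta_j$. Conversely, if $\mu$ has a density and compact support, some rule with $k$ nodes has error at most $\min_{t\in\R^k}I(B_t)$.
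\end{proposition}

\begin{proof}
The Blaschke factor of $S_d$ that vanishes at $\zeta=u+iv$ is
\[
b_\zeta(z)=\frac{\sinh\kappa(z-\zeta)}{\cosh\kappa(z-\bar\zeta)}.
\]
For real $x$,
\begin{equation}\label{blaschke}
b_\zeta(x)b_{\bar\zeta}(x)=\frac{\sinh^2\kappa(x-u)+\sin^2\kappa v}{\cosh^2\kappa(x-u)-\sin^2\kappa v}\ge\tanh^2\kappa(x-u).
\end{equation}
The function $\prod_jb_{\zeta_j}b_{\bar\zeta_j}$ belongs to $\mathcal B_d$ and vanishes at all the nodes. This proves the first assertion.

For the second, the minimum exists because moving a point $t_j$ to the nearest point of the convex hull of the support does not increase $I(B_t)$. At a minimum the $t_j$ are distinct. Indeed, with $X=\tanh^2u$ and $Z=\tanh^2v$,
\[
\tanh^2(u+v)\tanh^2(u-v)=\Big(\frac{X-Z}{1-XZ}\Big)^2,
\]
and the derivative in $Z$ at $Z=0$ is $-2X(1-X^2)$. Splitting a repeated point would therefore decrease $I(B_t)$. Stationarity in $t_j$ reads
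\begin{equation}\label{stat}
\int\frac{B_t(x)}{\sinh2\kappa(x-t_j)}\,d\mu(x)=0 .
\end{equation}
For $f\in\mathcal B_d$ and real $x\ne t_1,\dots,t_k$, consider
\[
\frac{B_t(x)}{2\pi i}\int_{\partial S_d}\frac{2\kappa f(z)\,dz}{B_t(z)\sinh2\kappa(z-x)} .
\]
On $\partial S_d$ we have $|B_t|=1$ and $|\sinh2\kappa(z-x)|=\cosh2\kappa(\re z-x)$, so this expression has modulus at most $B_t(x)$. By the residue theorem it equals
\[
f(x)-\sum_{j=1}^ka_j(x)f(t_j)-\sum_{j=1}^k\frac{\beta_jB_t(x)}{\sinh2\kappa(x-t_j)}f'(t_j),
\]
where the bounded functions $a_j$ and the constants $\beta_j$ do not depend on $f$. When we integrate with respect to $\mu$, the derivatives disappear by (\ref{stat}). Hence the rule $\sum_jI(a_j)f(t_j)$ has error at most $I(B_t)$.
\end{proof}

To bound $I(B_t)$ from below we integrate $\ln B_t$, an idea that goes back to Newman \cite{Ne}. The function $G(x)=-\ln\tanh^2\kappa x$ is positive and
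\begin{equation}\label{intG}
\int_\R G(x)\,dx=2\pi d .
\end{equation}
If $\omega>0$ on an interval $J$ and $\int_JB_t\,\omega\,dx\le\eps'$, Jensen's inequality gives
\begin{equation}\label{jensen}
\sum_{j=1}^k\int_JG(x-t_j)\,dx\ge\int_J\ln\frac{|J|\,\omega(x)}{\eps'}\,dx .
\end{equation}

\subsection{Log-concave weights}

Let $\omega$ be a log-concave probability density. We take it upper semicontinuous, so that it attains its maximum $M$ at some point $x_*$. The Legendre, Laguerre and Hermite weights are examples. For $u\ge0$ the set $W(u)=\{\omega\ge e^{-u}M\}$ is a compact interval, and its length $L(u)$ is a nonnegative, nondecreasing, concave function of $u$. Since $L'$ is nonincreasing, for $u>0$ we have
\begin{equation}\label{tail}
\int_{\R\setminus W(u)}\omega\,dx=M\int_u^\infty e^{-v}L'(v)\,dv\le e^{-u}M\int_0^\infty e^{-v}L'(v)\,dv\le e^{-u}.
\end{equation}
Concavity also gives
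\begin{equation}\label{area}
\int_{W(u)}\ln\frac{\omega}{e^{-u}M}\,dx=\int_0^uL(v)\,dv\ge\frac{uL(u)}2 .
\end{equation}

\begin{theorem}\label{logconcave}
Let $d\mu=\omega\,dx$ with a log-concave probability density $\omega$, let $d>0$ and $0<\eps\le1/100$, and let $\ell$ be the length of the interval $\{\omega\ge\eps M/10\}$.
\begin{enumerate}
\item[(a)] $K\le CN$, where $C$ is an absolute constant.
\item[(b)] As $\eps\to0$ and $d/\ell\to0$ we have $K\le(4+o(1))N$, uniformly in $\omega$. If $\omega$ is symmetric, then $K\le(\pi+o(1))N$.
\end{enumerate}
In particular, (b) applies as $\eps\to0$ when $d$ and $\omega$ are fixed and $\omega$ has unbounded support.
\end{theorem}

\begin{proof}
Let $u=\Lambda+\ln10$ and $W=W(u)$. By (\ref{tail}), $\tau\le\eps/10$, and hence $\ell M\ge1-\eps/10$. From (\ref{area}),
\begin{equation}\label{entropy}
\int_W\ln\frac{\ell\omega}{\eps}\,dx\ge\ell\Big(\frac u2+\ln\frac{\ell M}{10}\Big)\ge\frac{\ell(\Lambda-3)}2\ge\frac{\ell\Lambda}6 .
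\end{equation}
Proposition \ref{optimal}, together with (\ref{intG}) and (\ref{jensen}), now gives
\[
N\ge\frac{\ell(\Lambda-3)}{4\pi d}.
\]
A log-concave density has exponentially decaying tails, so Proposition \ref{upper} applies. If $\omega$ is symmetric, so is $W$. Therefore
\begin{equation}\label{ratio}
\frac KN\le\frac{2\gamma}{1-\eta}\cdot\frac{\Lambda+4}{\Lambda-3}+12\pi C_\eta\frac d\ell .
\end{equation}
Since $\eta$ is arbitrary, this proves (b). With $\eta=1/2$ it also proves (a) for $d\le e^2\ell$.

Assume now $d>e^2\ell$. We use the full Gaussian rule with $n=\lceil\Lambda/\ln(d/\ell)\rceil$, so that $2n\le\Lambda+2\le u$. For $f\in\mathcal B_d$, Cauchy's estimate gives $|f^{(2n)}|\le(2n)!\,d^{-2n}$ on $\R$. By the remainder formula for Hermite interpolation and the minimal property of the monic orthogonal polynomial,
\[
|E_n(f)|\le d^{-2n}\int\prod_{j=1}^n(x-x_j)^2\,d\mu\le d^{-2n}\int(x-x_*)^{2n}\,d\mu .
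\]
For $v\ge1$ we have $L(vu)\le v\ell$, and so $\mu(\{|x-x_*|>v\ell\})\le e^{-uv}$ by (\ref{tail}). Since $v^{2n-1}\le e^{(u-1)(v-1)}$,
\[
\int(x-x_*)^{2n}\,d\mu\le\ell^{2n}\Big(1+2n\int_1^\infty v^{2n-1}e^{-uv}\,dv\Big)\le\ell^{2n}(1+ue^{-u})\le2\ell^{2n}.
\]
The error is thus at most $2(\ell/d)^{2n}\le2\eps^2\le\eps$, and $K\le n$.

On the other hand, $\kappa\ell<1$ and $\tanh v\ge v/2$ on $[0,1]$. For $t\in W$ this gives
\[
\frac1\ell\int_WG(x-t)\,dx\le2\ln\frac2{\kappa\ell}+2(1+\ln2)\le2\ln\frac{14d}\ell\le5\ln\frac d\ell .
\]
For $t\notin W$ the integral is smaller than it is at the nearest endpoint. By (\ref{jensen}) and (\ref{entropy}), $5N\ln(d/\ell)\ge\Lambda/6$. Hence $K\le30N+1\le31N$.
\end{proof}

\section{Sharpness of the constants}\label{s5}

The factor $2\gamma$ in (\ref{ratio}) has two sources. Where the weight is largest, the density of the Gaussian nodes can be smaller than its mean over $W$ by the factor $\gamma$. In addition, an optimal rule thins out its nodes where the weight is small, which by (\ref{area}) saves up to a factor $2$. We show that both losses can occur together.

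For large $p$ let $\eps=e^{-p}$, and consider the probability densities $\omega=c_pe^{-Q}$, equal to zero outside the indicated intervals, with
\begin{enumerate}
\item[(i)] $Q(x)=p(1-x)$ on $[0,1]$ and $Q(x)=p^2(x-1)$ on $[1,p]$;
\item[(ii)] $Q(x)=p|x|$ on $[-1,1]$;
\item[(iii)] $Q(x)=\min(p^2|x|,\,p-\sqrt p)$ on $[-1,1]$.
\end{enumerate}
The first density is log-concave, the second is symmetric and log-concave, and the third is symmetric and unimodal. In all cases $1\le c_p\le p^2$ for large $p$.

\begin{theorem}\label{sharp}
As $p\to\infty$, the quantity $\liminf_{d\to0}K/N$ tends to $4$ in case (i), to $\pi$ in case (ii), and to infinity in case (iii).
\end{theorem}

\begin{proof}
By (\ref{ratio}) only lower bounds for $K/N$ are needed. We always let $d\to0$ first, with $p$ large and fixed. Let $J=[0,1]$ in case (i) and $J=[-1,1]$ otherwise.

\emph{Upper bound for $N$.} Let $J^+=[0,1+2/p]$ in case (i) and $J^+=J$ otherwise, so that $\mu(\R\setminus J^+)<\eps/2$. On $J^+$ define the continuous function
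\[
h=\max(p-Q,0)+\sqrt p .
\]
Then $\sqrt p\le h\le2p$ and $\omega e^{-h}\le p^2\eps e^{-\sqrt p}$. Starting from the left end, fill $J^+$ with points $t_j$ such that $\int_{t_j}^{t_{j+1}}h=2\pi d$.

Fix $x$ in the interior of $J^+$, and put $\Delta=2\pi/h(x)$ and $G_1(v)=-\ln\tanh^2(\pi v/4)$. For each fixed $j$, the $j$-th point on either side of $x$ lies within distance $(j\Delta+o(1))d$ of $x$. Hence
\[
\liminf_{d\to0}\big(-\ln B_t(x)\big)\ge2\sum_{j\ge1}G_1(j\Delta)\ge\frac2\Delta\int_\Delta^\infty G_1(v)\,dv=h(x)-O(\ln p),
\]
where we used $\int_0^\infty G_1=\pi$ and $G_1(v)=O(\ln(1/v))$ near zero. As $B_t\le1$, Fatou's lemma gives
\[
\limsup_{d\to0}\int_{J^+}B_t\,\omega\,dx\le\eps\,e^{-\sqrt p+O(\ln p)}<\eps/2 .
\]
By Proposition \ref{optimal},
\begin{equation}\label{Nup}
\limsup_{d\to0}2\pi dN\le\int_{J^+}h=
\begin{cases}
p/2+O(\sqrt p)&\text{in case (i)},\\
p+O(\sqrt p)&\text{in case (ii)},\\
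O(\sqrt p)&\text{in case (iii)}.
\end{cases}
\end{equation}

\emph{Lower bound for the order of the Gaussian rule.} For each $d$, take a rule with $K$ nodes $t_j$ and error at most $\eps$, obtained from the Gaussian rule of order $n=n(d)$. Proposition \ref{upper}, with $W$ equal to the support, shows that $K=O(1/d)$. Let $Y\subset J$ be an interval of length $p^{-2}$ with one end at the maximum point of $\omega$. On $Y$ we have $\omega\ge1/e$, so Proposition \ref{optimal} and (\ref{jensen}) give
\begin{equation}\label{local}
\sum_{j=1}^K\int_YG(x-t_j)\,dx\ge|Y|\,(p-2\ln p-1).
\end{equation}
Each term is at most $2\pi d$, and therefore $n\ge K\to\infty$. Since $\omega$ is bounded above and away from zero on its support, the normalized counting measures of the Gaussian nodes converge to the arcsine distribution $\rho$ of that interval \cite[\S12.7]{Sz}.

Fix $r>0$. The nodes at distance more than $r$ from $Y$ contribute at most $K|Y|G(r)$ to (\ref{local}), and this tends to zero with $d$. The number of the other nodes is at most $n(\rho(Y+[-r,r])+o(1))$. Letting $d\to0$ and then $r\to0$, we find
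\begin{equation}\label{nlow}
\liminf_{d\to0}2\pi dn\ge(p-2\ln p-1)\frac{|Y|}{\rho(Y)} .
\end{equation}

\emph{Lower bound for $K$.} Testing the rule on $f=1$ shows that the deleted weights add up to at most $\eps$. For $i=1,2$ let $J_i$ be the interval $J$ shortened by $i/\sqrt p$ at each end. On $J_1$ we have $\omega\ge\eps e^{\sqrt p}$. Bernstein's bound for the Legendre polynomials \cite[Theorem 7.3.3]{Sz} implies that every real polynomial $P$ of degree less than $n$ satisfies
\[
P(x)^2\le\frac{Cn}{\sqrt{(x-a)(b-x)}}\int_a^bP(v)^2\,dv,\qquad a<x<b,
\]
with an absolute constant $C$. We apply this on $J_1$ to the fundamental Lagrange polynomial $l_j$ of a Gaussian node $x_j\in J_2$, and obtain
\[
w_j=I(l_j^2)\ge\frac{\eps\,e^{\sqrt p}}{Cn\sqrt p}.
\]
Thus at most $Cn\sqrt p\,e^{-\sqrt p}$ nodes in $J_2$ have been deleted, and
\begin{equation}\label{fraction}
\liminf_{d\to0}\frac Kn\ge\rho(J_2)-C\sqrt p\,e^{-\sqrt p}.
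\end{equation}

In case (i) the density of $\rho$ is $1/(\pi\sqrt{x(p-x)})$. As $p\to\infty$ we then have $|Y|/\rho(Y)\sim\pi\sqrt p$ and $\rho(J_2)\sim2/(\pi\sqrt p)$. In the other two cases $|Y|/\rho(Y)\to\pi$ and $\rho(J_2)\to1$. By (\ref{nlow}) and (\ref{fraction}), $\liminf_{d\to0}2\pi dK$ is at least $(2-o(1))p$ in case (i) and at least $(\pi-o(1))p$ in cases (ii) and (iii). Comparison with (\ref{Nup}) concludes the proof.
\end{proof}

\begin{remark}
It follows that Theorem \ref{main} fails for any smaller value of $\gamma$, in the general as well as in the symmetric case, even if $\delta$ is replaced by another bound of the form $C_\eta e^{-c_\eta m}$ with $c_\eta>0$. Otherwise (\ref{ratio}) would hold with that value, contradicting Theorem \ref{sharp}. The extremal weights depend on $\eps$, and we do not claim that a single fixed weight attains $4$ or $\pi$.
\end{remark}

\section{Error analysis for $F(\mathcal L)$}\label{s6}

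Let $\mathcal L$ be a nonnegative self-adjoint operator, let $\mu$ be as in Theorem \ref{main}, and put
\[
f_\lambda(x)=(1+e^{-x}\lambda)^{-1},\qquad F(\lambda)=I(f_\lambda),\qquad R_{n,W}(\lambda)=I_{n,W}(f_\lambda).
\]
The operator $R_{n,W}(\mathcal L)$ is a positive combination of at most $m+3$ inverses $(\mathcal I+e^{-x_j}\mathcal L)^{-1}$. For $\lambda>0$,
\[
f_\lambda(x)=\frac12+\int_0^\infty\frac{\sin\xi(x-\ln\lambda)}{\sinh\pi\xi}\,d\xi .
\]
Cutting the integral at $\xi=\sigma$ shows that $A_\sigma(f_\lambda)\le1/(\pi\sinh\pi\sigma)$, and this is trivially true for $\lambda=0$. Theorem \ref{main} and the spectral theorem give
\begin{equation}\label{opbound}
\|F(\mathcal L)-R_{n,W}(\mathcal L)\|\le\sup_{\lambda\ge0}|F(\lambda)-R_{n,W}(\lambda)|\le\frac2{\pi\sinh\pi\sigma}+5\tau+\delta ,
\end{equation}
with $\sigma$ and $\delta$ as in (\ref{sigma}).

Let $K_F(\eps)$ be the least number of inversions for which some $R_{n,W}$ approximates $F$ within $\eps$ on $[0,+\infty)$. Let $D_F(\eps)$ be the least degree of an arbitrary rational function with the same accuracy, that is, the cost of BURA.

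\begin{theorem}\label{operators}
Let $\mu$ be a probability measure. Suppose that there are a log-concave probability density $\omega$ with unbounded support and a constant $C_0\ge1$ such that $d\mu\ge C_0^{-1}\omega\,dx$ on $\R$ and $d\mu\le C_0\,\omega\,dx$ outside a bounded interval. Then
\[
\limsup_{\eps\to0}\frac{K_F(\eps)}{D_F(\eps)}\le4 .
\]
If $\mu$ and $\omega$ are symmetric about the same point, $4$ can be replaced by $\pi$.
\end{theorem}

\begin{proof}
Let $u=\Lambda+\ln(10C_0)$, and let $\ell_0$ be the length of the level set $W(u)$ of $\omega$. Then $\ell_0\to\infty$ as $\eps\to0$. Let $W$ be the smallest compact interval containing $W(u)$ and the exceptional interval, which we take symmetric in the symmetric case. Its length is $\ell_0+O(1)$, and $\tau\le\eps/10$ by (\ref{tail}). The measure $\mu$ has exponentially decaying tails, so Remark \ref{reach} applies. Choosing $m$ in (\ref{opbound}) as in the proof of Proposition \ref{upper}, with $d=\pi$, we obtain
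\begin{equation}\label{KF}
K_F(\eps)\le\frac{\gamma\,(\ell_0+O(1))(\Lambda+4)}{2\pi^2(1-\eta)}+C_\eta\Lambda .
\end{equation}

Now let $r$ be a rational function of degree $k$ with $|F-r|\le\eps$ on $[0,+\infty)$. It has no poles on $[0,+\infty]$, so its poles, repeated according to multiplicity, are $-e^{\zeta_1},\dots,-e^{\zeta_k}$ with $\zeta_j\in S_\pi$. With the Blaschke factors of $S_\pi$ define
\[
g(z)=e^{-(z-x_*)^2/\ell_0^2}\prod_{j=1}^kb_{\zeta_j}(z)b_{\bar\zeta_j}(z).
\]
The function $r(-e^z)g(z)$ is analytic in the closed strip and decays rapidly at infinity, so its integral over $\partial S_\pi$ is zero. For real $x$, the only singularity of $g(z)/(1-e^{z-x})$ in the strip is at $z=x$, with residue $-g(x)$. Since $-e^z>0$ on $\partial S_\pi$, integration with respect to $\mu$ gives
\[
I(g)=\frac1{2\pi i}\int_{\partial S_\pi}\big(r(-e^z)-F(-e^z)\big)g(z)\,dz .
\]
Hence $I(g)\le\pi^{-1/2}e^{\pi^2/\ell_0^2}\ell_0\eps\le\ell_0\eps$ for small $\eps$. On the real axis $g\ge0$. By (\ref{blaschke}), $g\ge B_t/e$ on $W(u)$, where $t_j=\re\zeta_j$. It follows that
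\[
\int_{W(u)}B_t\,\omega\,dx\le eC_0\ell_0\eps .
\]
By (\ref{intG}), (\ref{jensen}) and (\ref{area}),
\[
2\pi^2k\ge\int_{W(u)}\ln\frac{\omega}{eC_0\eps}\,dx\ge\ell_0\Big(\frac\Lambda2-O(1)\Big).
\]
Thus $D_F(\eps)\ge(1-o(1))\ell_0\Lambda/(4\pi^2)$. We divide (\ref{KF}) by this bound, let $\eps\to0$ and then let $\eta\to0$. The upper limit is at most $2\gamma$.
\end{proof}

The theorem covers the operators mentioned in the introduction. Let $0<\alpha<1$. The density
\[
\frac{\sin\alpha\pi}{\pi}\,(e^x-1)^{-\alpha},\qquad x>0,
\]
gives $F(\lambda)=(1+\lambda)^{-\alpha}$, so that $\mathcal L^{-\alpha}=F(\mathcal L-\mathcal I)$ when the spectrum of $\mathcal L$ lies in $[1,+\infty)$. Here we can take $\omega(x)=\alpha e^{-\alpha x}$ for $x\ge0$, which is itself the weight of the first of the two integrals in \cite{AN}. For $c>0$, the density
\[
\frac{\sin\alpha\pi}{2\pi\,\big(\cosh(\alpha x+\ln c)+\cos\alpha\pi\big)},\qquad x\in\R,
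\]
gives $F(\lambda)=(1+c\lambda^\alpha)^{-1}$. It is symmetric and comparable to a two-sided exponential, so the factor $\pi$ applies.

\begin{remark}
For a particular function, a dedicated analysis can give a smaller factor. For $\lambda^{-\alpha}$, the estimates in \cite{AN} for the equalized rule, compared with \cite{St}, correspond to the factor $8/(3\sqrt3)\approx1.54$, and poles designed for this function reach Stahl's exponent \cite{HHT,XYW}. Theorem \ref{operators} does not improve on these special results. It guarantees a bounded factor for the whole class, with one construction.
\end{remark}

\section{Conclusions}

For every measure with finite moments, the number of Gaussian nodes in a window controls the accuracy of the truncated rule, up to the mass outside the window. When the measure is determined by its moments, this gives an a priori procedure: choose the window from the tolerance, raise the order of the rule until the window contains the required number of nodes, and truncate. For log-concave weights, integrands bounded and analytic in a strip, and tolerances up to $1/100$, a suitably truncated Gaussian rule is within an absolute constant of the optimal number of nodes. The sharp asymptotic constant over this class is $4$, and it is $\pi$ for symmetric weights. The gain observed in \cite{AN} for the Laguerre weight is thus an instance of a general property of Gaussian quadrature.

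\begin{thebibliography}{99}

\bibitem{AN} L. Aceto, P. Novati, \emph{Fast and accurate approximations to fractional powers of operators}, arXiv:2004.09793 (2020).

\bibitem{Ak} N. I. Akhiezer, \emph{Theory of Approximation}, Ungar, New York, 1956.

\bibitem{Bak} N. S. Bakhvalov, \emph{On the optimal speed of integrating analytic functions}, USSR Comput. Math. Math. Phys. 7 (1967).

\bibitem{Ba} W. Barrett, \emph{Convergence properties of Gaussian quadrature formulae}, Comput. J. 3 (1961).

\bibitem{Bo} B. D. Bojanov, \emph{Best quadrature formula for a certain class of analytic functions}, Zastos. Mat. 14 (1974).

\bibitem{CH} T. Caussade, D. P. Hewett, \emph{A note on the convergence analysis of Laguerre approximations for analytic functions}, arXiv:2609.11259 (2026).

\bibitem{DM} B. Della Vecchia, G. Mastroianni, \emph{Gaussian rules on unbounded intervals}, J. Complexity 19 (2003).

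\bibitem{Du} Dinh D\~ung, \emph{Numerical weighted integration of functions having mixed smoothness}, J. Complexity 78 (2023).

\bibitem{EY} A. Eremenko, P. Yuditskii, \emph{Comb functions}, Contemp. Math. 578 (2012).

\bibitem{GKT} T. Goda, Y. Kazashi, K. Tanaka, \emph{How sharp are error bounds? Lower bounds on quadrature worst-case errors for analytic functions}, SIAM J. Numer. Anal. 62 (2024).

\bibitem{HT} N. Hale, L. N. Trefethen, \emph{New quadrature formulas from conformal maps}, SIAM J. Numer. Anal. 46 (2008).

\bibitem{HHT} A. Herremans, D. Huybrechs, L. N. Trefethen, \emph{Resolution of singularities by rational functions}, SIAM J. Numer. Anal. 61 (2023).

\bibitem{HL} M. Hochbruck, C. Lubich, \emph{On Krylov subspace approximations to the matrix exponential operator}, SIAM J. Numer. Anal. 34 (1997).

\bibitem{MM} G. Mastroianni, G. Monegato, \emph{Truncated quadrature rules over $(0,\infty)$ and Nystr\"om-type methods}, SIAM J. Numer. Anal. 41 (2003).

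\bibitem{Ne} D. J. Newman, \emph{Rational approximation to $|x|$}, Michigan Math. J. 11 (1964).

\bibitem{Pe} K. Petras, \emph{Gaussian versus optimal integration of analytic functions}, Constr. Approx. 14 (1998).

\bibitem{St} H. Stahl, \emph{Best uniform rational approximation of $x^\alpha$ on $[0,1]$}, Acta Math. 190 (2003).

\bibitem{Su} M. Sugihara, \emph{Optimality of the double exponential formula -- functional analysis approach}, Numer. Math. 75 (1997).

\bibitem{Sz} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, Providence, 1975.

\bibitem{Tr} L. N. Trefethen, \emph{Exactness of quadrature formulas}, SIAM Rev. 64 (2022).

\bibitem{XYW} S. Xiang, S. Yang, Y. Wu, \emph{On the best convergence rates of lightning plus polynomial approximations}, arXiv:2312.16116.

\end{thebibliography}

\end{document}
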